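# The Minimax Price of Meta-Learning in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent solves $m$ bandit tasks of $n$ rounds each. The tasks come from an unknown prior, which comes from a known meta-prior. We ask how much more regret the agent must suffer than one that knows the prior, with no assumption on the form of either distribution. Consider a fixed number of Bernoulli or Gaussian arms with bounded means, and a meta-prior that carries $I$ nats of information. We show that unmodified meta-Thompson sampling pays $\tilde O(n\sqrt{mI})$, and that a new algorithm pays $\tilde O(\sqrt n\,m^{2/3}I^{1/3})$ over the exact Bayes-optimal policy. The smaller rate is optimal in $m$ and $n$: we prove a matching lower bound with eight Bernoulli arms and two candidate priors. Thus the $\sqrt{mn}$ price known from Gaussian hierarchies fails in general. The upper bounds extend to adversarial tasks and arbitrary classes of bandit algorithms. Their hidden factors are exponential in the number of arms, and we show that nearly exponential growth is unavoidable.

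## 1 Introduction

In a *stochastic bandit* (Lai & Robbins, 1985; Lattimore & Szepesvári, 2020), an agent chooses one of $K$ arms in each of $n$ rounds and collects a noisy reward with an unknown mean. A good prior over the means tells the agent which arms deserve exploration, and which are worth pulling for what they reveal about others. Such a prior is rarely given. It can be learned when the agent faces many related tasks, as a recommender does when it meets one user after another.

Kveton et al. (2021) modeled this by drawing an *instance prior* $P_*$ from a known *meta-prior* $Q$, and then $m$ tasks from $P_*$. Their algorithm, MetaTS, samples a prior from the meta-posterior and runs Thompson sampling (TS) with it for one task. They asked whether this explores enough. For independent Gaussian arms, and with forced exploration, they bounded the cost of learning $P_*$ by $\tilde O(Kn^2\sqrt m)$. Later algorithms reduced this to $\tilde O(\sqrt{mn})$ in Gaussian hierarchies (Basu et al., 2021; Peleg et al., 2022). Both the problem and MetaTS make sense for every meta-prior, and we study them in that generality.

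Two difficulties arise. First, a general prior can correlate the arms in ways that appear only after many pulls, so a few forced pulls per task do not identify it. Second, comparing policies across tasks can be wasteful. If some users rate every item highly and others rate every item poorly, a small difference between two policies is far easier to see when both are tried on the same user.

This paper makes four contributions. First, we prove that MetaTS explores enough for every meta-prior, with no forced exploration and with any base policy in place of TS. Second, we propose MetaCross, which occasionally switches policies inside a task and thereby reduces the dependence on the horizon from $n$ to $\sqrt n$. Third, we prove a matching lower bound. For a fixed number $K\ge8$ of Bernoulli arms, and meta-priors with polylogarithmic information, the worst-case price of not knowing the prior is
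$$\tilde\Theta\big(\min\{n\sqrt m,\ \sqrt n\,m^{2/3}\}\big).$$
We also show that no such bound can be polynomial in $K$. Fourth, we remove the Bayesian assumptions and compete with the best bandit algorithm in hindsight on any sequence of tasks.

## 2 Setting

Let $[n]=\{1,\dots,n\}$ and assume $K,m,n\ge2$. The letters $c,C$ denote positive absolute constants, except that $c$ also indexes cells in Appendix A. We write $\Gamma$ for any factor bounded by
$$(K\log(mn))^{CK}.$$
Its value may change between lines, and it is polylogarithmic for fixed $K$. The squared Hellinger distance is $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

An *instance* is a vector $\theta\in[0,1]^K$. Rewards are independent given $\theta$, and are either $\mathrm{Ber}(\theta_a)$ for every arm $a$ or $\mathcal N(\theta_a,1)$ for every arm $a$. Let $\theta_{\max}=\max_a\theta_a$ and $\Delta_a=\theta_{\max}-\theta_a$. A *policy* $\pi$ is a randomized rule for one task. It pulls arm $A_t$ in round $t$ and observes reward $Y_t$. Its regret is
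$$R(\pi,\theta)=\mathbb E^\pi_\theta\sum_{t=1}^n\Delta_{A_t},\qquad R(\pi,P)=\int R(\pi,\theta)\,dP(\theta),$$
where a *prior* $P$ is any distribution on $[0,1]^K$. We write $P^\pi$ for the law of the history when $\theta\sim P$, and $P^\pi g$ for the mean of a function $g$ of the history.

The *Bayes-optimal policy* $\pi^*_P$ attains $R_*(P)=\min_\pi R(\pi,P)$. We define it by backward induction with fixed tie-breaking. After any history, its continuation is therefore optimal for the posterior and the remaining horizon.

In the model of Kveton et al. (2021), $Z=P_*$ is drawn from $Q$, and the instances $\theta_1,\dots,\theta_m$ are i.i.d. from $P_*$. Our upper bounds allow any known joint law of a random variable $Z$ and the instances. A *comparator* is a measurable map $z\mapsto\pi_z$ to policies, such as TS with prior $P_*$ or the policy $\pi^*_{P_*}$. The agent does not see $Z$. In task $s$, it runs a policy $\hat\pi_s$ chosen from its past observations. Its *excess regret* is
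$$\mathcal E=\mathbb E\sum_{s=1}^m\big[R(\hat\pi_s,\theta_s)-R(\pi_Z,\theta_s)\big].$$
This compares the agent with the actual regret of the comparator, rather than with an upper bound on it.

Throughout, $I\ge1$ is an upper bound on the mutual information between $Z$ and $(\theta_1,\dots,\theta_m)$. If $Q$ is supported on $N\ge3$ priors, we may take $I=\log N$. For regular families with $d$ parameters, the information is $O(d\log m)$ (Clarke & Barron, 1990).

## 3 Algorithms

Let $\mathbb E_s$ denote expectation given everything the agent has observed or sampled before task $s$. Let $\bar P_s$ be the law of $\theta_s$ given this past, and $P_s$ its law given both the past and $Z$. Then $\mathbb E_sP_s=\bar P_s$. In the hierarchical model, $P_s=P_*$.

### 3.1 Algorithm MetaTS

In each task, MetaTS samples $Z'$ from the posterior of $Z$ and runs $\pi_{Z'}$ for all $n$ rounds. When $\pi_z$ is TS with prior $z$, this is exactly the algorithm of Kveton et al. (2021). It includes their efficient implementation for Bernoulli bandits with a categorical meta-prior, which they did not analyze.

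### 3.2 Algorithm MetaCross

Let $\ell=\lfloor\log_2n\rfloor+1$, $r_i=\lfloor n/2^i\rfloor$, and $t_i=n-r_i$, so that $0=t_0<\dots<t_\ell=n$. The *$i$-th crossover* of a policy $\pi$, written $\pi^{(i)}$, follows $\pi$ for $t_i$ rounds. It then forgets the history and runs UCB for the remaining $r_i$ rounds. The second part measures how rewarding the current instance is, in a way that does not depend on $\pi$.

> **Algorithm 1 (MetaCross).** Input: $\gamma\in(0,1]$. Let $J=\lceil\log_2(mn)\rceil$. In each task $s$:
>
> 1. Select each pair $(i,j)\in[\ell]\times[J]$ with probability $\gamma2^{-j}/\ell$, and no pair with the remaining probability.
> 2. If no pair is selected, run $\pi^*_{\bar P_s}$.
> 3. Otherwise sample $P'$ from the posterior of $P_s$, set $M=(1-2^{-j})P'+2^{-j}\bar P_s$, and run the $i$-th crossover of $\pi^*_M$.

Mixing with $\bar P_s$ limits the cost of exploring with a wrong prior. The algorithm uses exact planning, so its guarantee is statistical and not computational.

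## 4 Analysis

Section 4.1 proves the upper bounds from lemmas that are stated in Section 4.4. Section 4.2 gives the lower bounds, Section 4.3 interprets the results, and Section 4.5 extends them.

We fix two negligible quantities and a confidence width,
$$\eta=(mn)^{-10},\qquad\delta=\eta^2(15\sqrt n)^{-K},\qquad b=C\sqrt{K\log(2Kn/\delta)},$$
and put $B=b\sqrt n\le\Gamma\sqrt n$. UCB uses the bonus $\sqrt{2\log(2Kn/\delta)/N}$ for an arm with $N$ pulls. We use two standard facts, valid for every $\theta$ (Lattimore & Szepesvári, 2020).

- **(F1)** Under any policy, with probability at least $1-\delta$, the total reward on every interval of $r$ rounds is within $b\sqrt r$ of the sum of the pulled means.
- **(F2)** A fresh run of UCB for $r\le n$ rounds has $\sum_t\Delta_{A_t}\le b\sqrt r$, both in expectation and with probability at least $1-\delta$.

All statistics below have second moment at most $\Gamma n^2$. By the Cauchy–Schwarz inequality, the events on which (F1) or (F2) fail affect their means by at most $\Gamma n\eta$.

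### 4.1 Regret Bounds

Let $h_s^2=\mathbb E_s\,\mathsf H^2(P_s^{\hat\pi_s},\bar P_s^{\hat\pi_s})$. Since $\mathsf H^2\le\mathrm{KL}$, this is at most the information gained about $Z$ in task $s$. The chain rule and data processing give $\mathbb E\sum_sh_s^2\le I$, and so
$$\mathbb E\sum_{s=1}^mh_s\le\sqrt{mI}.\tag{1}$$

**Theorem 1.** *For every joint law and every comparator, MetaTS satisfies $\mathcal E\le\Gamma\,n\sqrt{mI}$.*

*Proof.* Given the past, $Z'$ has the law of $Z$ and is independent of $(Z,\theta_s)$. Let $S=\sum_tY_t$. The conditional excess regret in task $s$ is
$$\mathbb E_s\big[R(\pi_Z,\bar P_s)-R(\pi_Z,P_s)\big]=\mathbb E_s\big[P_s^{\pi_Z}S-\bar P_s^{\pi_Z}S\big],$$
where the terms $n\theta_{\max}$ cancel because $\mathbb E_sP_s=\bar P_s$. Let $g=(n+B-S)/(n+2B)$, clipped to $[0,1]$. The clipping is inactive under (F1). Lemma 5 with $W=1$ bounds the display by $\Gamma n(h_s+\eta)$. Now apply (1). ∎

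**Theorem 2.** *For every joint law and every comparator, MetaCross with $\gamma=\min\{1,(I/m)^{1/3}\}$ satisfies $\mathcal E\le\Gamma\sqrt n\,m^{2/3}I^{1/3}$.*

*Proof.* Fix task $s$. We first bound the cost of exploration. In step 3, $M\ge2^{-j}\bar P_s$ as measures, and $R_*(M)\le B$ by (F2). The crossover therefore has regret at most $(2^j+1)B$ under $\bar P_s$. Hence the conditional regret in the task is at most
$$R_*(\bar P_s)+2\gamma JB.$$
This is at most $\Gamma\sqrt n$, which proves the claim when $I\ge m$.

The comparator has conditional regret at least $\mathbb E_sR_*(P_s)$, so it remains to compare $R_*(\bar P_s)$ with this quantity. Let $M_j=(1-2^{-j})P_s+2^{-j}\bar P_s$ and $\pi_j=\pi^*_{M_j}$. Then $M_0=\bar P_s$, and
$$R_*(M_J)\le R_*(P_s)+n2^{-J}\le R_*(P_s)+1/m.$$
For $j\ge1$ and $\lambda=2^{-j}$, linearity of $R(\pi_j,\cdot)$ gives
$$R_*(M_{j-1})-R_*(M_j)\le R(\pi_j,M_{j-1})-R(\pi_j,M_j)=\frac{\lambda}{1-\lambda}\big[R(\pi_j,\bar P_s)-R(\pi_j,M_j)\big].$$

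We apply Lemma 7 to $M_j$. By convexity of $\mathsf H^2$, its quantities $k_i$ can only increase when the environment $M_j$ is replaced by $P_s$. The pair $(i,j)$ is selected with probability $\gamma\lambda/\ell$, and so $k_i^2\le\ell h_s^2/(\gamma\lambda)$. The powers of $\lambda$ cancel in the main term, and
$$\mathbb E_s\big[R_*(M_{j-1})-R_*(M_j)\big]\le\Gamma\big(\sqrt{n/\gamma}\,h_s+n^2\eta\big).$$
Summing over $j$ and $s$, and using (1), we get
$$\mathcal E\le\Gamma\big(\gamma m\sqrt n+\sqrt{nmI/\gamma}+1\big).$$
The choice of $\gamma$ completes the proof. ∎

### 4.2 Lower Bounds

Both results below are in the hierarchical model, with Bernoulli rewards and comparator $\pi^*_{P_*}$. They are proved in Appendix C.

**Theorem 3.** *There is an absolute constant $n_0$ such that, for all $K\ge8$, $n\ge n_0$, and $m\ge2$, some meta-prior on two priors forces every agent to have*
$$\mathcal E\ge\frac{c}{\sqrt{\log(mn)}}\,\min\{n\sqrt m,\ \sqrt n\,m^{2/3}\}.$$

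**Theorem 4.** *For every sufficiently large $K$, there are a horizon $n=\Theta(K)$ and a meta-prior of entropy at most $K$ such that every agent has $\mathcal E\ge mn/10$ for all $m\le2^{cK/\log K}$.*

### 4.3 Discussion

With the Bayes-optimal comparator, Theorems 1–3 give the rate stated in the introduction. Its two regimes meet at $m=n^3$, which has a simple explanation. Suppose that two policies differ by $\varepsilon$ per round. Comparing them across tasks takes $\varepsilon^{-2}$ tasks and costs $n/\varepsilon$. Comparing them within tasks takes only $1/(n\varepsilon^2)$ tasks, but each may cost $\sqrt n$, because two exploration problems must be solved. Balancing either cost against $mn\varepsilon$ gives the two rates.

The bound $\tilde O(\sqrt{mn})$ is therefore a feature of special models. In general, it fails by a factor of $\min\{\sqrt n,m^{1/6}\}$. MetaTS itself cannot improve on Theorem 1. Appendix C.2 gives a two-armed example where it loses $cn\sqrt m$ to TS with the true prior.

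The dependence on $I$ is also tight if the prior may change at known times. Theorems 1 and 2 hold with the same proofs when the comparator depends on $s$. Concatenating $k\le m/2$ independent copies of the problem in Theorem 3 gives $I=k$, and a lower bound of $\min\{n\sqrt{mk},\sqrt n\,m^{2/3}k^{1/3}\}$ up to a logarithmic factor.

### 4.4 Key Lemmas

The upper bounds rest on three lemmas, all proved in Appendix A. The first decouples a policy from the prior for which it was chosen.

**Lemma 5.** *Fix a prior $\bar P$ and a function $W\ge0$ on $[0,1]^K$. Let $(P,\pi,g)$ be a random triple consisting of a prior, a policy, and a $[0,1]$-valued function of the history. Suppose that $\mathbb E^\pi_\theta g\le W(\theta)$ always holds for all $\theta$. Let $\pi'$ be a copy of $\pi$ independent of the triple, and let $h^2=\mathbb E\,\mathsf H^2(P^{\pi'},\bar P^{\pi'})$. Then*
$$\mathbb E\big[\bar P^\pi g-P^\pi g\big]\le\Gamma\Big(h\sqrt{\textstyle\int W\,d\bar P}+\eta\Big).$$

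On the left, each prior is tested by its own policy. On the right, it is tested by an unrelated one. The loss does not depend on the number of priors or policies, and it is polylogarithmic in $n$. The reason is that histories can be grouped into cells on which all likelihoods lie close to one low-dimensional space.

Lemma 5 alone gives the scale $n$ of the total reward. To reach the scale $\sqrt n$ of the regret, we must control its tail. A Bayes-optimal policy can have linear regret on rare instances, but its second moment stays small.

**Lemma 6.** *For any prior and any horizon $r\le n$, a Bayes-optimal policy satisfies $\mathbb E\big(\sum_{t\le r}\Delta_{A_t}\big)^2\le CB^2\log n$ under that prior.*

The third lemma combines the first two.

**Lemma 7.** *Let $\lambda\in(0,1)$, and let $M$ be a random prior with $\mathbb EM=\bar P$ and $M\ge\lambda\bar P$. Let $\pi=\pi^*_M$, let $\pi'$ be a copy of $\pi$ independent of $M$, and let $k_i^2=\mathbb E\,\mathsf H^2(M^{\pi'^{(i)}},\bar P^{\pi'^{(i)}})$. Then*
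$$\mathbb E\big[R(\pi,\bar P)-R(\pi,M)\big]\le\Gamma\sqrt{n/\lambda}\,\sum_{i=1}^\ell(k_i+n\eta).$$

### 4.5 Beyond Meta-Priors

The joint law in our theorems is arbitrary, so the tasks need not be random at all.

**Corollary 8.** *For every finite class $\Pi$ of at least three policies, there is an agent such that, on every fixed sequence $\theta_1,\dots,\theta_m$,*
$$\mathbb E\sum_sR(\hat\pi_s,\theta_s)-\min_{\pi\in\Pi}\sum_sR(\pi,\theta_s)\le\Gamma\min\Big\{n\sqrt{m\log|\Pi|},\ \sqrt n\,m^{2/3}\log^{1/3}|\Pi|\Big\}.$$

*Proof.* Rounding all instances to a grid of mesh $\eta$ changes the left side by $O(m^2n^2\eta)$. So it suffices to consider finitely many sequences. Given any distribution over them, let $Z$ be the best policy in hindsight. We may take $I=\log|\Pi|$, and one of Theorems 1 and 2 gives the bound on average. The agents' vectors of excess regrets form a bounded convex set in finite dimension. The minimax theorem then gives one agent that attains the bound, plus one, on all sequences. ∎

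Taking $\Pi$ to be the Bayes-optimal policies of a finite class of priors gives a guarantee for every prior in that class.

Theorem 1 also covers meta-learning in Markov decision processes with $S$ states, $A$ actions, Bernoulli rewards, and a fixed initial state. Each state-action pair is simulated by $S$ coins: one for the reward, and $S-1$ that select the next state by stick-breaking. A task is then a Bernoulli bandit policy with $K=S^2A$ arms and at most $nS$ pulls. The proof of Lemma 5 allows policies that stop early. So MetaTS has excess regret $\Gamma n\sqrt{mI}$ with this value of $K$, for any meta-prior.

## 5 Related Work

The closest work is that of Kveton et al. (2021), to whom the model and MetaTS are due. Bastani et al. (2022) learned a Gaussian prior across pricing tasks. Basu et al. (2021), Wan et al. (2021), and Hong et al. (2022) analyzed Gaussian hierarchies. Basu et al. already measure the cost of learning the prior by mutual information, but they add it to an upper bound on the oracle's regret. Peleg et al. (2022) compare with the actual regret of an algorithm that knows a Gaussian prior, when both algorithms use forced exploration. These bounds are polynomial in the dimension, and our results do not supersede them in their own models.

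Simchowitz et al. (2021) proved that an error of $\varepsilon$ in total variation in the prior costs TS $O(n^2\varepsilon)$. They derived explore-then-commit guarantees for beta and Gaussian families. Kwon et al. (2022) compete with the Bayes-optimal policy for priors with few atoms, at a cost exponential in the smaller of the horizon and the number of atoms. Lin et al. (2026) study arbitrary populations for a single decision after repeated trials. Boutilier et al. (2020) tune bandit policies offline, and Khodak et al. (2023) tune particular adversarial bandit algorithms online. To our knowledge, no earlier work determines the price for arbitrary meta-priors.

Our proofs borrow several ideas. The first step of Theorem 1 is the posterior sampling identity of Osband et al. (2013), which Jung and Tewari (2019) used with arbitrary comparators. The information accounting follows Russo and Van Roy (2016), and Lemma 11 is a clipped version of their trace inequality. Lemma 5 is in the spirit of decoupling coefficients (Agarwal & Zhang, 2022), the decision-estimation coefficient (Foster et al., 2021), and coverability (Xie et al., 2023). Polynomial approximation of likelihoods is classical for mixtures (Ghosal & van der Vaart, 2001). Lemma 12 is the barycentric spanner of Awerbuch and Kleinberg (2008), and the duality in Corollary 8 follows Bubeck et al. (2015). The exponent $2/3$ is familiar from partial monitoring, where information must also be bought (Bartók et al., 2014).

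## 6 Conclusions

We showed that MetaTS learns the prior under every meta-prior, and that comparisons inside a task are needed to reach the best possible rate. For a fixed number of at least eight Bernoulli arms, our bounds match in the number of tasks and the horizon, up to logarithmic factors.

Several questions remain open. The lower bound does not cover Gaussian rewards or fewer than eight arms, and we prove tightness in $I$ only when the prior may change. Our upper bounds assume bounded means. The best dependence on $K$ lies between $2^{cK/\log K}$ and $(K\log(mn))^{CK}$. Finally, it would be useful to attain Theorem 2 without exact planning.

## References

- Agarwal, A. and Zhang, T. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. NeurIPS, 2022.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
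- Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- Bastani, H., Simchi-Levi, D., and Zhu, R. Meta dynamic pricing: Transfer learning across experiments. *Management Science*, 2022.
- Basu, S., Kveton, B., Zaheer, M., and Szepesvári, C. No regrets for learning the prior in bandits. NeurIPS, 2021.
- Boutilier, C. et al. Differentiable meta-learning of bandit policies. NeurIPS, 2020.
- Bubeck, S., Dekel, O., Koren, T., and Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- Clarke, B. and Barron, A. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 1990.
- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Ghosal, S. and van der Vaart, A. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.
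- Hong, J., Kveton, B., Zaheer, M., and Ghavamzadeh, M. Hierarchical Bayesian bandits. AISTATS, 2022.
- Jung, Y. H. and Tewari, A. Regret bounds for Thompson sampling in episodic restless bandit problems. NeurIPS, 2019.
- Khodak, M. et al. Meta-learning adversarial bandit algorithms. NeurIPS, 2023.
- Kveton, B., Konobeev, M., Zaheer, M., Hsu, C., Mladenov, M., Boutilier, C., and Szepesvári, C. Meta-Thompson sampling. ICML, 2021.
- Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. Tractable optimality in episodic latent MABs. NeurIPS, 2022.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Lin, Z. et al. How deep should we retest? A precision phase transition in learning from repeated feedback. arXiv:2612.27957, 2026.
- Osband, I., Russo, D., and Van Roy, B. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
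- Peleg, A., Pearl, N., and Meir, R. Metalearning linear bandits by prior update. AISTATS, 2022.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Simchowitz, M. et al. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.
- Wan, R., Ge, L., and Song, R. Metadata-based multi-task bandits with Bayesian hierarchical models. NeurIPS, 2021.
- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. ICLR, 2023.

## Appendix A: Regret Bound Lemmas

### A.1 Cells

Let $u_a=\theta_a$ for Gaussian rewards, and $u_a=\arcsin\sqrt{\theta_a}$ for Bernoulli rewards. Consider a history with $N_a$ pulls of arm $a$. Let $\hat u_a$ be the same transform of the empirical mean, clipped first to $[0,1]$, with $\hat u_a=0$ if $N_a=0$. Let $n_a\in\{1,2,4,\dots\}$ be the smallest power of two exceeding $N_a$. Let $v_a$ be $\hat u_a$ rounded down to a multiple of $n_a^{-1/2}$.

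The *type* of the history is $(n_a)_a$, and its *cell* is $c=(n_a,v_a)_a$. There are at most $(15\sqrt n)^K=\eta^2/\delta$ cells. The *box* of a cell is
$$U_c=\{\theta:|u_a-v_a|\le\rho/\sqrt{n_a}\text{ for all }a\},\qquad\rho=2+2\sqrt{\log(2Kn/\delta)}.$$
Boxes have two properties.

- **(B1)** Each $\theta$ lies in at most $((2\rho+1)\log_2(4n))^K\le\Gamma$ boxes.
- **(B2)** Under any $\theta$ and any policy, with probability at least $1-\delta$, every visited cell $c$ has $\theta\in U_c$.

The first is by counting. For the second, $N$ samples give $\mathbb P(|\hat u_a-u_a|\ge x)\le2e^{-Nx^2/2}$. In the Bernoulli case, this follows from the Chernoff bound and $\mathrm{kl}(\sin^2u',\sin^2u)\ge-2\log\cos(u'-u)\ge(u'-u)^2$. Now take a union bound over $a$ and $N$, and use $N_a\ge n_a/2$ when $N_a\ge1$.

We generate the rewards of each arm in advance as an i.i.d. sequence.

**Lemma 9.** *For each cell $c$, there is a linear space $\mathcal F_c$ of bounded functions of $\theta$, of dimension $D\le\Gamma$, with the following property. Let $g\in[0,1]$ be a statistic of the run of any policy. Suppose that $g$ vanishes unless the run visits $c$, and that it is determined by the policy's randomness and the first $n_a$ rewards of each arm $a$. Then $\theta\mapsto\mathbb E_\theta g$ is uniformly within $\delta$ of an element of $\mathcal F_c$.*

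*Proof.* Let $p_u$ be the reward density in the parameter $u$. It extends to an entire function of $u$. The integral $\int|p_{u+\mathrm iy}|$ equals $e^{y^2/2}$ in the Gaussian case. In the Bernoulli case, it equals $|\sin(u+\mathrm iy)|^2+|\cos(u+\mathrm iy)|^2=\cosh2y$. Both are at most $e^{2y^2}$.

The mean $\mathbb E_\theta g$ is the integral of a $[0,1]$-valued function against $\bigotimes_ap_{u_a}^{\otimes n_a}$. It therefore extends to an entire function $F$ of $u$ with
$$|F(u+\mathrm iy)|\le\exp\Big(2\sum_an_ay_a^2\Big).$$
For $\theta\in U_c$, the function $w\mapsto F(v+w(u-v))$ is bounded by $e^{8K\rho^2}$ on $|w|\le2$. By Cauchy's estimates, the Taylor polynomial of $F$ at $v$ of total degree $d$ has error at most $e^{8K\rho^2}2^{-d}$ on $U_c$. This is at most $\delta$ for some $d=O(K^2\log(mn))$. Outside $U_c$, we have $0\le\mathbb E_\theta g\le\delta$ by (B2).

So we may take $\mathcal F_c$ to be the polynomials in $u$ of degree at most $d$, multiplied by the indicator of $U_c$. Its dimension is at most $(d+1)^K$. ∎

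### A.2 Proof of Lemma 5

Let $\omega=(P,\pi,g)$ and $\omega'=(P',\pi',g')$ be independent copies. Let $\mathbf 1_c$ indicate that the final history lies in cell $c$. Define
$$\alpha=\bar P^{\pi'}(g'\mathbf 1_c),\qquad\beta=P^{\pi'}(g'\mathbf 1_c),\qquad x_c(\omega',\omega)=\alpha-\beta.$$
Then $x_c$ is the integral of $\theta\mapsto\mathbb E_\theta^{\pi'}(g'\mathbf 1_c)$ against $\bar P-P$. By Lemma 9, it is within $2\delta$ of an inner product in $\mathbb R^D$ between a function of $\omega'$ and a function of $\omega$.

Let $w_c=\int_{U_c}W\,d\bar P+\delta$. By (B2), $\alpha\le w_c$ always. Let $\mathsf H_c^2$ be the contribution of histories in $c$ to $\mathsf H^2(P^{\pi'},\bar P^{\pi'})$. The triangle inequality in $L^2$ gives $|\sqrt\alpha-\sqrt\beta|\le\mathsf H_c$. If $\beta\le4w_c$, then $|x_c|\le3\sqrt{w_c}\,\mathsf H_c$. Otherwise $\mathsf H_c\ge\sqrt{w_c}$. In both cases,
$$\min\{|x_c(\omega',\omega)|,w_c\}\le3\sqrt{w_c}\,\mathsf H_c.$$

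Since $x_c(\omega,\omega)\le w_c$, Lemma 11 yields
$$\mathbb E\,x_c(\omega,\omega)\le\mathbb E\min\{|x_c(\omega,\omega)|,w_c\}\le9\sqrt{Dw_c\,\mathbb E\mathsf H_c^2}+8\sqrt D\,\delta.$$
We sum over cells and apply the Cauchy–Schwarz inequality. We have $\sum_c\mathbb E\mathsf H_c^2=h^2\le2$, and (B1) gives $\sum_cw_c\le\Gamma\int W\,d\bar P+\eta^2$. The claim follows. ∎

### A.3 Proof of Lemma 6

Let $\pi$ be the optimal policy, $S_t=\sum_{j\le t}\Delta_{A_j}$, and $S=S_r$. Comparison with UCB gives $\mathbb ES\le B$. We may assume $n>8B$, since $S\le n$. Fix $x\in[B,n]$, let $q=\lceil(br/x)^2\rceil\le r$, and consider the following alternative.

1. Run UCB for $q$ rounds, and let $\bar Y$ be its average reward.
2. Run $\pi$ from an empty history for $r$ further rounds. As soon as its rewards satisfy $\sum_{j\le t}(\bar Y-Y_j)>4x$, switch to a fresh UCB.

Dropping the last $q$ rounds gives an $r$-round policy and cannot increase the regret. We couple step 2 with an uninterrupted run of $\pi$.

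Step 1 costs at most $b\sqrt q\le2B^2/x$. Under (F1) and (F2), $|\bar Y-\theta_{\max}|\le2x/r$, so the monitored sum is within $2x+B\le3x$ of $S_t$. Thus a switch occurs only if $S>x$, and the rounds played by $\pi$ cost at most $\min\{S,8x\}$. By the optimality of $\pi$,
$$\mathbb ES\le2B^2/x+\mathbb E\min\{S,8x\}+B\,\mathbb P(S>x)+O(n\delta).$$
Markov's inequality gives $\mathbb P(S>x)\le B/x$, and hence $\mathbb E(S-8x)^+\le CB^2/x$. Therefore
$$\mathbb ES^2=2\int_0^n\mathbb E(S-y)^+\,dy\le16B^2+CB^2\log n.\qquad∎$$

### A.4 Proof of Lemma 7

For a prior $M$, let $\tau$ be the first $t<n$ at which the marginal likelihood of the first $t$ rounds under $M$ exceeds twice that under $\bar P$. Let $\tau=n$ if there is no such $t$. We first bound the regret up to $\tau$ by one function that works for all $M$.

**Lemma 10.** *There is a function $V$ with $\int V\,d\bar P\le\Gamma n/\lambda$ such that, for every $\theta$ and every prior $M\ge\lambda\bar P$,*
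$$\mathbb E_\theta^{\pi^*_M}\Big(\sum_{t\le\tau}\Delta_{A_t}\Big)^2\le V(\theta).$$

*Proof.* An *epoch* is a maximal run of rounds whose preceding histories have the same type. There are at most $1+K\log_2(2n)$ epochs, and each cell starts at most one. For a cell $c$, an arm $a$, and a power of two $k\le n$, define two events:

- $E_c$: an epoch starts from a history that lies in $c$ and has length less than $\tau$.
- $E_{c,a,k}$: the event $E_c$ occurs, and that epoch contains at least $k$ pulls of $a$.

By the Cauchy–Schwarz inequality over epochs and arms,
$$\Big(\sum_{t\le\tau}\Delta_{A_t}\Big)^2\le\Gamma\sum_{c,a,k}k^2\Delta_a^2\,\mathbf 1\{E_{c,a,k}\}.\tag{2}$$

Fix $c,a,k$. Let $\pi=\pi^*_M$ and $f_M(\theta)=\mathbb P^\pi_\theta(E_{c,a,k})$. On this event, the regret from the start of the epoch onward is at least $k\Delta_a$. We use $M\ge\lambda\bar P$ and Lemma 6 at the start of the epoch, then the definition of $\tau$, and then (B2):
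$$\int k^2\Delta_a^2f_M\,d\bar P\le\frac{\Gamma n}\lambda M^\pi(E_c)\le\frac{2\Gamma n}\lambda\bar P^\pi(E_c)\le\frac{2\Gamma n}\lambda\big(\bar P(U_c)+\delta\big).\tag{3}$$

The event $E_{c,a,k}$ is decided by the time some count $N_{a'}$ reaches $n_{a'}$. So each $f_M$ is within $\delta$ of $\mathcal F_c$, by Lemma 9. Lemma 12, applied to the approximating functions, gives at most $D$ priors $M_j\ge\lambda\bar P$ such that, pointwise and for every $M\ge\lambda\bar P$,
$$f_M\le\bar f_{c,a,k}:=2\sum_jf_{M_j}+(2D+1)\delta.$$
Let $V=\Gamma\sum_{c,a,k}k^2\Delta_a^2\bar f_{c,a,k}$. The pointwise claim follows from (2). The integral bound follows from (3) and (B1). ∎

We now prove Lemma 7. In a run of $\pi^{(i)}$, let $\bar Y$ be the average reward of the last $r_i$ rounds, with $\bar Y=1$ if $r_i=0$. Define
$$G_i=\sum_{t_{i-1}<t\le t_i}(\bar Y-Y_t).$$
The difference $\sum_i\mathbb E_\theta^{\pi^{(i)}}G_i-R(\pi,\theta)$ is a function of $\theta$ that does not depend on $\pi$. It cancels because $\mathbb EM=\bar P$, and so
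$$\mathbb E\big[R(\pi,\bar P)-R(\pi,M)\big]=\sum_{i=1}^\ell\mathbb E\big[\bar P^{\pi^{(i)}}G_i-M^{\pi^{(i)}}G_i\big].\tag{4}$$

Fix $i$. The block $(t_{i-1},t_i]$ has at most $r_i+1$ rounds. Under (F1) and (F2), $|\bar Y-\theta_{\max}|\le2b/\sqrt{r_i}$ when $r_i\ge1$. Hence, on every subinterval of the block, the sum of $\bar Y-Y_t$ is within $5B$ of the sum of $\Delta_{A_t}$. This also holds when $r_i=0$. We split $G_i=G^{\rm early}+G^{\rm late}$ according to whether $t\le\tau$. Given $M$, both parts are functions of the history.

*Early part.* Let $g=G^{\rm early}+5B$, clipped to $[0,n+10B]$. Under (F1) and (F2), the clipping is inactive. By Lemma 10,
$$\mathbb E_\theta^{\pi^{(i)}}g^2\le V'(\theta):=2V(\theta)+CB^2.$$
We apply Lemma 5 to $\mathbf 1\{g>x\}$ with $W=\min\{1,V'/x^2\}$, and integrate over $x$. Since
$$\int_0^{n+10B}\min\big\{1,\sqrt{\Gamma n/\lambda}\,/x\big\}\,dx\le\Gamma\sqrt{n/\lambda},$$
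the early part contributes at most $\Gamma(\sqrt{n/\lambda}\,k_i+n\eta)$ to (4).

*Late part.* This part vanishes unless $\tau<t_i$. Let $q=M^\pi(\tau<t_i)$. The definition of $\tau$ gives $\bar P^\pi(\tau<t_i)\le q/2$. By Lemma 6 at time $\tau$, the sum $\sum_{\tau<t\le t_i}\Delta_{A_t}$ has second moment at most $\Gamma nq$ under $M$, and therefore at most $\Gamma nq/\lambda$ under $\bar P$. By the Cauchy–Schwarz inequality, the mean of $|G^{\rm late}|$ is at most $\Gamma(\sqrt{n/\lambda}\,q+n\eta)$ under either prior. Finally,
$$q\le2\big[\bar P^{\pi^{(i)}}(\tau\ge t_i)-M^{\pi^{(i)}}(\tau\ge t_i)\big],$$
so Lemma 5 with $W=1$ gives $\mathbb Eq\le\Gamma(k_i+\eta)$. Adding the two parts and summing over $i$ proves the lemma. ∎

## Appendix B: Technical Lemmas

**Lemma 11.** *Let $\omega,\omega'$ be i.i.d., and let $x(\omega',\omega)=\langle\phi(\omega'),\psi(\omega)\rangle$ with $\phi,\psi$ taking values in $\mathbb R^D$. Then, for every $w>0$,*
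$$\mathbb E\min\{|x(\omega,\omega)|,w\}\le3\sqrt{D\,\mathbb E\min\{x(\omega',\omega)^2,w^2\}}.$$

*Proof.* By scaling, take $w=1$, and let $\kappa^2$ be the expectation on the right. Draw $\omega_1,\dots,\omega_N$ independently and let $X_{ij}=x(\omega_i,\omega_j)$. Let $T$ be the orthogonal projection onto the column space of $X$, so that $\operatorname{tr}T\le D$. From $X=TX$ and $\sum_iT_{ji}^2=T_{jj}$,
$$(1-T_{jj})|X_{jj}|\le\Big(T_{jj}\sum_{i\ne j}X_{ij}^2\Big)^{1/2}.$$
Let $S_j=\sum_{i\ne j}\min\{X_{ij}^2,1\}$. If $S_j<1$, no term is clipped, and
$$\min\{|X_{jj}|,1\}\le T_{jj}+\sqrt{T_{jj}S_j}\le\tfrac32T_{jj}+S_j.$$
The outer inequality is trivial if $S_j\ge1$. Averaging over $j$ and taking expectations bounds the left side of the claim by $3D/(2N)+(N-1)\kappa^2$. Take $N=\lceil\sqrt D/\kappa\rceil$, or let $N\to\infty$ if $\kappa=0$. ∎

**Lemma 12.** *A bounded subset of a $D$-dimensional space contains at most $D$ elements such that each of its elements is a combination of them with coefficients in $[-2,2]$.*

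*Proof.* From the set, choose a basis of its span whose determinant is at least half the supremum in absolute value. Then apply Cramer's rule. ∎

## Appendix C: Lower Bounds

Suppose that a binary variable selects between laws $p$ and $q$ with weights $w$ and $1-w$. Since $\mathrm{KL}\le\chi^2$, the information in one observation is at most
$$w(1-w)\int\frac{(p-q)^2}{wp+(1-w)q}\le\int\frac{(p-q)^2}{p+q}\le2\,\mathsf H^2(p,q).\tag{5}$$

### C.1 Proof of Theorem 3

It suffices to take $K=8$. Additional arms get mean zero, and a pull of one can be simulated by pulling any arm and ignoring its reward. Let $L=\log(mn)$ and
$$\Delta=n^{-1/2},\qquad p=An^{-1/2},\qquad\varepsilon=c_0L^{-1/2}\min\{m^{-1/2},\,n^{-1/2}m^{-1/3}\}.$$
We choose the absolute constant $A$ large, then $c_0$ small, and then $n_0$ large.

There are two *groups* $g\in\{+,-\}$. Each has two *reward arms* and two *key arms*, both indexed by $a\in\{+,-\}$. An instance is given by independent uniform signs $\xi_+,\xi_-$ and an independent level $v$. The level has a fixed density $f$, supported on $[\log\frac18,\log\frac14]$, with $\sqrt f$ Lipschitz on $\mathbb R$. Under the prior $P_\sigma$, for $\sigma\in\{+,-\}$, the means are
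$$\text{reward arm }(g,a):\ e^{v-\varepsilon\mathbf 1\{g\ne\sigma\}}\big(1+\Delta\mathbf 1\{a=\xi_g\}\big),\qquad\text{key arm }(g,a):\ p\,\mathbf 1\{a=\xi_g\}.$$
The meta-prior draws $\sigma$ uniformly. Group $\sigma$ is slightly better, and the random level hides this from a policy that uses only one group. Using a group well requires learning its sign, which costs order $\sqrt n$.

Fix a policy $\pi$. Let $N_g$ count its pulls of reward arms in group $g$, let $N_{\min}=\min\{N_+,N_-\}$, and let $e_\sigma=R(\pi,P_\sigma)-R_*(P_\sigma)$. We prove three inequalities, each for both values of $\sigma$:
$$e_\sigma\ge c\,\varepsilon\,\mathbb E_\sigma N_{-\sigma},\tag{6}$$
$$\mathbb E_\sigma N_{\min}\le C(1+\sqrt n\,e_\sigma),\tag{7}$$
$$\mathsf H^2(P_+^\pi,P_-^\pi)\le C\varepsilon^2L\,(1+\mathbb E_\sigma N_{\min}).\tag{8}$$

**Proof of (6).** A policy that knows $\sigma$ can simulate $\pi$ inside group $\sigma$. It draws a uniform sign $\zeta$ and replaces each pull of an arm $(-\sigma,a)$ by the arm $(\sigma,\zeta a)$ of the same kind. For a replaced reward arm, it passes a success to $\pi$ only with probability $e^{-\varepsilon}$. Since $\zeta\xi_\sigma$ is uniform and independent of $\xi_\sigma$, the simulated history has the correct law. Each replaced reward pull gains at least $(1-e^{-\varepsilon})/8$.

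**Proof of (7).** Consider the policy that alternates between the keys of group $\sigma$ until one succeeds, and then pulls the best arm. Without a horizon, it makes $2/p-1/2$ key pulls on average and gets one success. Its regret given $v$ is therefore at most
$$F=\theta_{\max}(2/p-1/2)-1\in[1/(5p),\,1/p].$$
In particular, $R_*(P_\sigma)\le\mathbb EF\le\sqrt n$.

For the lower bound on $\pi$, we condition on $v$ and $\sigma$. The two signs stay independent given the history. Let $y_g$ be the posterior mean of $\xi_g$, and let $\varphi(y)=(y^2+y^4)/2$. For a pull in a group with posterior mean $y$, let $r$ be its conditional expected regret, and let $d\ge0$ be the conditional expected increase of $\varphi(y)$.

*Key pulls.* By symmetry, take $a=+$. The success probability is $q=p(1+y)/2$, and $r=\theta_{\max}-q\ge1/9$. The posterior mean moves to $1$ after a success and to $y-q(1-y)/(1-q)$ after a failure. Taylor expansion gives
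$$d=\frac p2-\frac p4\,y^2(1+3y+y^2-3y^3)+\frac{p^2}8(1+6y^2)(1-y^2)^2+O(p^3).$$
The cubic $1+3y+y^2-3y^3$ exceeds $1/10$ on $[-1,1]$. Hence $d\le p/2+p^2/8-py^2/50+Cp^3$. Since $F(p/2+p^2/8)\le\theta_{\max}-p/2$, we obtain
$$r-Fd\ge y^2/250-p|y|/2-Cp^2\ge-C'p^2.$$
Thus $r\ge F'd$, where $F'=F/(1+9C'p^2)\ge F-O(p)$.

*Reward pulls.* The pulled arm is the worse one of its group with probability at least $(1-|y|)/2$, so $r\ge\Delta(1-|y|)/18$. The likelihood ratio of the observation is $1+O(\Delta)$. The posterior mean therefore moves by $O(\Delta(1-y^2))$, and $d\le C\Delta^2(1-|y|)$, with $C$ independent of $A$. We also have $F'\le1/(A\Delta)$ and $1-\varphi(y)\le3(1-|y|)$. So, for large $A$,
$$r\ge F'd+\Delta(1-\varphi(y))/108.$$

*Summation.* Let $\varphi_g$ be the final value of $\varphi(y_g)$. Let $\Lambda$ be the sum of $d$ over all rounds, and let $X\ge0$ be the sum of $r-F'd$ over key pulls. Then $\mathbb E\Lambda=\mathbb E(\varphi_++\varphi_-)$. Each $\varphi(y_g)$ is a submartingale, so the regret given $v$ is at least
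$$\mathbb E\Big[X+\sum_g\Big(F'\varphi_g+\frac{\Delta N_g}{108}(1-\varphi_g)\Big)\Big]\ge\mathbb E\Big[X+F'\sum_g\min\{1,4N_g/n\}\Big],$$
provided that $A\ge432$. We claim that the last integrand is at least $F'(1+N_{\min}/n-\Lambda^2/n)$. This is clear if some $N_g\ge n/4$, or if $\Lambda>\sqrt n$. Otherwise there are more than $n/2$ key pulls, and $X\ge n/18-F'\sqrt n\ge F'$.

From any round onward, the expected remaining sum of $d$ is at most $2$. Hence $\mathbb E\Lambda^2\le4\,\mathbb E\Lambda\le8$. Averaging over $v$, and using that $F'$ has order $\sqrt n$, we get $e_\sigma\ge n^{-1/2}(c\,\mathbb E_\sigma N_{\min}-C)$. This is (7).

**Proof of (8).** For each $g$, we bound the contribution of the histories in $E_g=\{N_g=N_{\min}\}$. Let $\theta$ be the instance under $P_\sigma$ with parameters $(v,\xi)$. After shifting the level, we can write $P_{-\sigma}$ as the law of an instance $\theta'$ whose parameter $v$ has density $f(v\pm\varepsilon)$. Here $\theta'$ differs from $\theta$ only on the reward arms of group $g$, by a factor of $e^{\pm2\varepsilon}$. By joint convexity, the contribution of $E_g$ is at most
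$$2\int\big(\sqrt{f(v)}-\sqrt{f(v\pm\varepsilon)}\big)^2dv+2\,\mathbb E_\sigma\big[(1-\sqrt{\mathrm{LR}})^2\,\mathbf 1\{E_g\}\big],$$
where $\mathrm{LR}$ is the likelihood ratio of $\theta'$ to $\theta$. The first term is $O(\varepsilon^2)$.

The quantity $\log\mathrm{LR}$ is a sum of $N_g$ terms of size $O(\varepsilon)$, with conditional means $O(\varepsilon^2)$ under both instances. By Azuma's inequality and a union bound over the value of $N_g$,
$$|\log\mathrm{LR}|\le C\varepsilon\sqrt{N_gL}\le1$$
outside a set of probability at most $(mn)^{-4}$ under both instances. That set contributes at most $2(mn)^{-4}\le\varepsilon^2$ to the expectation. On the rest of $E_g$, we have $(1-\sqrt{\mathrm{LR}})^2\le C\varepsilon^2LN_{\min}$. This proves (8).

**Conclusion.** We may assume $\mathcal E\le\varepsilon mn$, since otherwise the theorem holds. By (5), (7), (8), and the chain rule, the mutual information between $\sigma$ and all data is at most
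$$C\varepsilon^2L\,(m+\sqrt n\,\mathcal E)\le C(c_0^2+c_0^3).$$
For small $c_0$, Pinsker's inequality puts the joint law of $\sigma$ and the data within $1/8$ of the product of its marginals in total variation. The expected number of key pulls over all tasks is at most $9(\mathcal E+m\sqrt n)\le mn/4$. Under the product law, half of the reward pulls fall in group $-\sigma$ on average. So the true expected number of such pulls is at least $3mn/8-mn/8=mn/4$. By (6), $\mathcal E\ge c\,\varepsilon mn$, which is the claim. ∎

### C.2 Tightness of Theorem 1 for MetaTS

Take two Bernoulli arms labeled $\pm$, and let $\sigma$ be a uniform sign. Under $P_\sigma$, arm $\sigma$ has mean $v+\varepsilon$ and the other arm has mean $v$. Here $\varepsilon=c_0/\sqrt m$, and $v$ has a fixed density on $[1/4,1/2]$ whose square root is Lipschitz on $\mathbb R$.

TS with prior $P_{\sigma'}$ pulls only arm $\sigma'$, and so it has no regret when $\sigma'=\sigma$. Its history depends on the instance only through the mean of that arm. The two possible laws of the history therefore have $\mathsf H^2\le C\varepsilon^2$. By (5), MetaTS gains at most $Cc_0^2$ nats about $\sigma$ in total. For small $c_0$, Pinsker's inequality shows that it samples the wrong prior with probability at least $3/8$ in every task. Thus $\mathcal E\ge\frac38\varepsilon mn=\frac38c_0\,n\sqrt m$.

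### C.3 Proof of Theorem 4

Let $n=2\lfloor K/6\rfloor$, $r=\lceil20\log(100n)\rceil$, and $k=\lfloor n/(100r)\rfloor=\Theta(K/\log K)$. There are $2n$ *clue arms* with means $x_a/20$, where the $x_a$ are independent uniform bits. There are also $n$ *prize arms*, split into two halves. One prize arm has mean $1$, and all remaining arms have mean $0$.

For a set $S$ of $k$ clue arms, the prior $P_S$ places the prize uniformly in the half indexed by the parity of $(x_a)_{a\in S}$. The meta-prior draws $S$ uniformly. Its entropy is at most $2n\log2\le K$.

A policy that knows $S$ pulls each arm of $S$ exactly $r$ times, which reveals the parity with probability at least $0.99$. It then scans the indicated half and stays on the prize. Its expected reward is at least $0.99(n-n/100-n/4)\ge0.73n$.

Let $P_0$ place the prize uniformly and independently of the clues. Under $P_0$, any policy pulls the prize in round $t$ with probability at most $t/n$. Its expected reward is thus at most $(n+1)/2+n/20\le0.56n$.

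A history that misses an arm of $S$ has the same likelihood under $P_S$ and $P_0$, because the unseen bit makes the parity uniform. So the laws of all $m$ tasks agree on the event that no task pulls every arm of $S$. Under $P_0$, the data are independent of $S$, and each task touches at most $n$ of the $2n$ clue arms. On average over $S$, the event therefore fails with probability at most $m2^{-k}$.

For $m\le2^k/20$, the agent earns at most $0.61mn$ in expectation. Hence $\mathcal E\ge0.12mn\ge mn/10$. ∎
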